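# SPLINE ESTIMATION UNDER BINDING SHAPE RESTRICTIONS: THE COST OF CONSTRAINING DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A correct shape restriction is usually expected not to harm a nonparametric estimator. This paper shows that it can harm a tensor-product spline estimator by a power of the sample size. We treat non-increasing returns to scale, the two-good Slutsky inequality, and multivariate concavity. If a restriction on derivatives of order $m$ binds on an open set, and the true function is smooth and satisfies a nondegeneracy condition there, then every spline that obeys the restriction loses $m$ orders of approximation. For smooth functions with constant returns or no substitution effect, and numbers of knots near the usual choice, we find the non-random limit of the rescaled error of constrained least squares.

Retuning the spline does not repair the loss. With two regressors, cubic splines, normal errors, and a restriction that binds nondegenerately on only part of the support, the best rate over a wide range of numbers of equally spaced knots is $n^{-3/8}$ under the first two restrictions and $n^{-1/3}$ under concavity. The unrestricted rate is $n^{-2/5}$. Constraining differences of function values, without requiring the result to be a spline, preserves the unrestricted rate.

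## 1. INTRODUCTION

Let $X$ be a random vector with $d\ge2$ components, and consider the regression function

$$g(x)=E(Y\mid X=x).$$

Suppose that $g$ is known to have non-increasing returns to scale, to satisfy the Slutsky inequality, or to be concave. This paper asks what happens to a spline estimator of $g$ when that knowledge is imposed on it. Projection onto a convex set that contains the truth reduces error, so one might expect no harm. But the set of restricted splines need not contain the truth, and we show that it can be much farther from the truth than the set of all splines is.

There are two broad ways to impose a restriction. One constrains the derivatives of a function in a smooth family. See, for example, Blundell, Horowitz, and Parey (2012, 2017) and Du, Parmeter, and Racine (2013). The general theory of constrained sieve inference (Chernozhukov, Newey, and Santos 2023) takes the accuracy of the restricted sieve as an assumption. The other way adjusts the values of an unrestricted estimate. See Mammen, Marron, Turlach, and Wand (2001) and Chen, Chernozhukov, Fernández-Val, Kostyshak, and Luo (2021).

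Horowitz and Lee (2015) constrain differences of values on a grid. They assert in their Section 3.2, without proof, that constraining derivatives would be less accurate because derivatives are estimated more slowly than levels.

Univariate approximation theory gives no warning of such a loss. Monotone and convex functions can be approximated by splines of the same shape at the unrestricted rate (DeVore 1977; Beatson 1981), although restrictions on higher derivatives behave differently (Konovalov and Leviatan 2003). The closest earlier work is on finite elements, where loss of accuracy caused by a constraint is called locking (Babuška and Suri 1992). Choné and Le Meur (2001) showed that convex piecewise linear functions on structured meshes cannot approximate all convex functions. Wachsmuth (2017) proved convergence for elements of higher degree. We know of no earlier lower bounds for splines of higher degree under the restrictions studied here, or of their statistical consequences.

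This paper proves a version of Horowitz and Lee's assertion for splines and identifies the cause, which is bias. A spline of order $r$ with $K$ pieces in each coordinate approximates a smooth function with error $O(K^{-r})$. The error oscillates between knots, so its $m$th derivatives are of size $K^{m-r}$. Where a restriction on these derivatives binds, there is no room for the oscillation. The spline must create room by drifting in the permitted direction, and the drift accumulates across the binding set. Under a nondegeneracy condition, the error in the level therefore becomes as large as the error in the constrained derivative.

We turn this argument into a lower bound of exact order. From it we obtain the best rate of constrained least squares under normal errors, over a stated range of $K$. For restrictions that bind everywhere, we also compute the drift and show that an estimator based on differences avoids it and gains accuracy.

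Section 2 summarizes the results in a leading case. Section 3 defines the estimators. Section 4 gives the approximation bound, and Section 5 gives the statistical results. Section 6 treats functions of limited smoothness and general nonlinear restrictions. Section 7 contains examples, Section 8 concludes, and Section 9 contains the proofs.

## 2. A GUIDE TO THE RESULTS

Take two regressors, cubic splines with equally spaced knots, normal errors, and a smooth $g$. Let the restriction bind on an open set in the sense of Assumption 3 below and be slack somewhere else. The table gives orders of the $L_2$ error. The middle two rows are exact, and the other two are upper bounds.

| Estimator | $K\asymp n^{1/10}$ | Best $K$ |
|---|---|---|
| Unrestricted spline | $n^{-2/5}$ | $n^{-2/5}$ |
| Spline under returns to scale or Slutsky | $n^{-3/10}$ | $n^{-3/8}$ |
| Spline under concavity | $n^{-1/5}$ | $n^{-1/3}$ |
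| Restriction imposed on differences of values | $n^{-2/5}$ | $n^{-2/5}$ |

The best $K$ may depend on the data and on $g$. It ranges over splines with $o(n/\log n)$ coefficients, or with $K\le n^{3/8}$ in the Slutsky case. If the restriction instead binds everywhere (Assumption 4), the last estimator attains $n^{-4/9}\log n$.

## 3. THE ESTIMATORS OF g

### 3.1 *The Unrestricted Estimator*

Let $\mathcal X=[0,1]^d$ and $h=1/K$. Let $V_K$ be the space of tensor-product splines of order $r$ (degree $r-1$) with simple knots at the multiples of $h$. Its elements are $r-2$ times continuously differentiable. Write $\|\cdot\|$, $\|\cdot\|_n$, and $\|\cdot\|_2$ for the $L_2$ norms under the distribution of $X$, the empirical distribution, and Lebesgue measure. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $K$.

**Assumption 1:** The data $\{Y_j,X_j:j=1,\dots,n\}$ are i.i.d. The density of $X$ is bounded away from 0 and $\infty$ on its support $\mathcal X$. The error $U=Y-g(X)$ has bounded conditional variance.

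The unrestricted estimator $\tilde g$ minimizes $\sum_j[Y_j-s(X_j)]^2$ over $s\in V_K$.

**Proposition 1:** Let Assumption 1 hold, $g\in C^r$, and $\bar K_n^d\log n/n\to0$. Then

$$\max_{K\le\bar K_n}\ \sup_{0\ne s\in V_K}\big|\,\|s\|_n/\|s\|-1\big|\to^p0.\tag{3.1}$$

For any non-random sequence $K\le\bar K_n$,

$$\|\tilde g-g\|=O_p[K^{-r}+(K^d/n)^{1/2}].\quad\blacksquare\tag{3.2}$$

These facts are standard (Huang 2003; Belloni, Chernozhukov, Chetverikov, and Kato 2015). Uniformity in $K$ follows from the matrix Chernoff inequality (Tropp 2012), which bounds the probability of a deviation $\varepsilon<1$ at a given $K$ by $CK^d\exp(-c\varepsilon^2n/K^d)$. The choice $K\asymp n^{1/(2r+d)}$ gives the rate $n^{-r/(2r+d)}$.

### 3.2 *Two Shape-Restricted Estimators*

Each restriction has the form $Au\le0$, where $A$ involves derivatives of order up to $m$. Each also has a form that involves only values of $u$.

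- **(RS)** Non-increasing returns to scale, with inputs and output in logarithms. Here $Au=\sum_i\partial_iu-1$ and $m=1$. The difference form is $u(x+t\mathbf 1)-u(x)\le t$ for $t>0$.
- **(SL)** The Slutsky inequality, with $d=2$, price $x_1$, and income $x_2$. Here $Au=\partial_1u+u\,\partial_2u$ and $m=1$. The difference form is the compensated law of demand: for all $q$ and $t>0$, $u(x)\le q$ implies $u(x_1+t,x_2+qt)\le q$.
- **(CV)** Concavity. Here $Au$ is the largest eigenvalue of the Hessian $\nabla^2u$, and $m=2$. The difference form is the inequality that defines concavity.

**Assumption 2:** The restriction is RS, SL, or CV, and $r\ge m+2$. The function $g$ is infinitely differentiable on a neighborhood of $\mathcal X$, and $Ag\le0$ on $\mathcal X$.

The *derivative-constrained estimator* $\hat g$ is any global minimizer of $\sum_j[Y_j-s(X_j)]^2$ over the feasible splines, meaning those $s\in V_K$ with $As\le0$ on $\mathcal X$. Equivalently, it minimizes $\|s-\tilde g\|_n$ over them.

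The *difference-constrained estimator* $\check g$ minimizes $\|u-\tilde g\|_2^2$, to within $1/n$, over all Borel functions that satisfy the difference form. It need not be a spline. It is a continuum analog of an estimator whose values on a grid are free apart from the difference constraints.

## 4. THE COST OF BINDING CONSTRAINTS

At a point where $Ag=0$, define a direction $\tau$ and a linear operator $L$ as follows.

| Restriction | $\tau$ | $Lw$ |
|---|---|---|
| RS | $(1,\dots,1)$ | $\sum_i\partial_iw$ |
| SL | $(1,g)$ | $\partial_1w+\partial_2(gw)$ |
| CV | unit null vector of $\nabla^2g$ | $\tau'(\nabla^2w)\tau$ |

The coefficient of $\partial_i^m$ in $L$ is $\tau_i^m$. Put $\kappa=1$ for SL and $\kappa=0$ otherwise. At every such point,

$$A(g+w)\ge Lw+\kappa w\,\partial_2w.\tag{4.1}$$

**Assumption 3:** (i) $Ag=0$ on an open set $\mathcal S\subset\mathcal X$. In case CV, $\nabla^2g$ has rank $d-1$ there. (ii) For some coordinate $i$, $\tau_i\,\partial_i^rg\ne0$ at some point of $\mathcal S$.

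Part (ii) says that $g$ is not a polynomial of the spline's degree in some coordinate that the restriction differentiates. Its analog cannot hold for univariate monotonicity or convexity, because a function at which these bind is constant or linear.

Let $\mathcal P_K^i$ be the set of $C^m$ functions that, for some partition of the $i$th axis into $K$ intervals, are polynomials of degree less than $r$ in $x_i$ on each interval. The partition and the dependence on the other coordinates are arbitrary. In particular, $V_K\subset\mathcal P_K^i$.

**Theorem 4.1:** Let Assumption 2 hold.

(i) Under Assumption 3, every $K\ge1$ and every $s\in\mathcal P_K^i$ satisfy

$$\|s-g\|_2+\int_{\mathcal X}(As)_+\,dx\ \ge\ cK^{m-r}.$$

(ii) For all large $K$, there is a feasible $s_0\in V_K$ with $\|s_0-g\|_{C^m}\le C_0K^{m-r}$. There is also $s\in V_K$ with $\|s-g\|_\infty\le CK^{-r}$ and $As\le CK^{m-r}$. ■

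Part (i) is deterministic. It applies to every procedure whose output is a restricted spline, whatever the criterion, penalty, or placement of knots. For least squares, compare $\hat g$ with $s_0$ and use Proposition 1. Under Assumptions 1–3, if $K\to\infty$ and $K^d\log n/n\to0$, this gives

$$cK^{m-r}\le\|\hat g-g\|=O_p[K^{m-r}+(K^d/n)^{1/2}].\tag{4.2}$$

The theorem also shows how far a derivative constraint must be relaxed. If $As\le0$ is replaced by $As\le\delta$, the lower bound persists when $\delta$ is a small multiple of $K^{m-r}$. The rate (3.2) is restored when $\delta$ is a large multiple.

## 5. ASYMPTOTIC BEHAVIOR OF THE CONSTRAINED ESTIMATORS

### 5.1 *The Limit of the Derivative-Constrained Estimator*

We first consider restrictions that bind everywhere.

**Assumption 4:** $Ag=0$ on $\mathcal X$. In case SL, $g>0$. In case CV, $\nabla^2g$ has rank $d-1$ on $\mathcal X$, and $g$ is homogeneous of degree one in $x-x^0$ for some $x^0$ with negative coordinates.

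Let $B_k$ be the $k$th Bernoulli polynomial. Define

$$\Phi(x,y)=-\frac1{(r-m)!}\sum_{i=1}^d\tau_i(x)^m\,\partial_i^rg(x)\,B_{r-m}(y_i),\qquad\phi(x)=\max_{y\in[0,1]^d}\Phi(x,y).$$

The function $\Phi$ describes the oscillation of the constraint at position $y$ within a cell. Because $B_{r-m}$ takes both signs, $\phi\ge0$. Let $b$ be the solution of

$$Lb=-\phi\tag{5.1}$$

that has the smallest norm $\|b\|$. Equation (5.1) is an ordinary differential equation along each line in the direction $\tau$. Section 9.3 gives its solution.

**Theorem 5.1:** Let Assumptions 1, 2, and 4 hold, $K\to\infty$, and $K^{2(r-m)+d}/n\to0$. Then

$$\|K^{r-m}(\hat g-g)-b\|\to^p0.$$

The limit $b$ is non-zero if and only if Assumption 3 holds. ■

Let $T_n$ be the restricted minus the unrestricted residual sum of squares.

**Corollary 5.1:** Let Assumption 3 and the conditions of Theorem 5.1 hold.

(i) Any band centered at $\hat g$ whose maximum width is $o_p(K^{m-r})$ covers $g$ with probability tending to 0.

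(ii) Any test that compares $T_n$ with a critical value of size $O_p(K^d)$ rejects the true restriction with probability tending to 1. ■

The usual uniform band has width of order $(K^d\log n/n)^{1/2}$, and even the chi-square critical value with $\dim V_K$ degrees of freedom is $O(K^d)$. Both failures therefore occur throughout the range

$$n^{1/(2r+d)}\ll K\ll(n/\log n)^{1/(2(r-m)+d)},$$

in which the unrestricted estimator is undersmoothed.

### 5.2 *The Choice of the Number of Knots*

Adding knots reduces the bias but raises the variance where the restriction is slack. The upper bound in (4.2) is smallest at $K\asymp n^{1/(2(r-m)+d)}$, where its order is

$$\rho_n=n^{-(r-m)/(2(r-m)+d)}.$$

The restriction could conceivably control the variance well enough for a much larger $K$ to do better. The next theorem rules this out. Write $\hat g_K$ to show the dependence on $K$.

**Assumption 5:** $U$ is independent of $X$ and normally distributed with positive variance.

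**Theorem 5.2:** Let Assumptions 1–3 and 5 hold, and let $Ag<0$ somewhere in $\mathcal X$. Let $\bar K_n^d\log n/n\to0$. In case SL, assume $\bar K_n\le1/\rho_n$. In case CV, assume $d\le3$. Then, for some $c>0$,

$$P\Big(\min_{K\le\bar K_n}\|\hat g_K-g\|\ge c\rho_n\Big)\to1.\quad\blacksquare$$

Thus, at a fixed smooth function that satisfies the restriction, the restricted spline with the best $K$ is worse than the unrestricted spline by a power of $n$.

### 5.3 *Constraining Differences*

**Theorem 5.3:** Let Assumptions 1 and 2 hold and $K^d\log n/n\to0$.

(i) $\|\check g-g\|=O_p[K^{-r}+(K^d/n)^{1/2}]$.

(ii) If Assumptions 4 and 5 also hold, then

$$\|\check g-g\|=O_p[K^{-r}+(K^{d-1}/n)^{1/2}\log n].\quad\blacksquare$$

Part (i) is the familiar property of projections. Part (ii) says that, at the functions covered by Theorem 5.1, the restriction adds nothing to the order of the bias and removes one dimension from the variance, apart from a logarithm. The estimator does not need to know that the restriction binds. This is related to the adaptation of isotonic regression to constant functions (Zhang 2002), but it includes the non-convex Slutsky constraint.

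## 6. EXTENSIONS

If $g$ has only $\beta$ derivatives, one might try to absorb the loss by taking $r\ge\beta+m$. No fixed order suffices.

**Theorem 6.1:** Let the restriction be RS, SL, or CV, with $r\ge m+2$ and $m<\beta\le r$. For every large $K$ there is a function $g$, with $Ag\le0$ and Hölder norm of order $\beta$ at most $C$, such that every $s\in\mathcal P_K^1$ with $As\le0$ satisfies

$$\|s-g\|_2\ge cK^{-\beta(1-m/r)}.\quad\blacksquare$$

The unrestricted approximation error over this class is $O(K^{-\beta})$.

The loss is also not special to our three restrictions. For any $m\ge1$, let $J^mu$ be the vector of derivatives of $u$ of orders 0 through $m$.

**Theorem 6.2:** Let $g$ be infinitely differentiable, and let $F(x,J^mg(x))=0$ on an open set $\mathcal S\subset\mathcal X$, with $F$ infinitely differentiable near these arguments. Suppose that, for some $i$, both $\partial_i^rg$ and the derivative of $F$ with respect to $\partial_i^mu$ are non-zero at some point of $\mathcal S$. Let $r\ge3m$. Then, for all large $K$, every $s\in V_K$ with $F(x,J^ms)\le0$ on $\mathcal S$ satisfies $\|s-g\|_2\ge cK^{m-r}$. ■

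## 7. EXAMPLES

Let $d=2$, $r=4$, and $X$ be uniformly distributed.

*Returns to scale.* A function with constant returns has the form $g=(x_1+x_2)/2+G(x_1-x_2)$. Since $\max_{[0,1]}|B_3|=\sqrt3/36$,

$$b(x)=\frac{\sqrt3}{216}\,|G^{(4)}(x_1-x_2)|\,(1-x_1-x_2).$$

The estimator overstates the output of small firms and understates that of large firms. It finds decreasing returns where there are none.

If $G^{(4)}=1$, then $\|b\|=1/(216\sqrt2)$. Subtracting $h^4\sum_iB_4(\{x_i/h\})/24$ from $g$, where braces denote the fractional part, gives an unrestricted spline with error $h^4/(24\sqrt{1050})$. So for large $K$ the restriction multiplies the approximation error by more than $2.5K$.

This matters only when approximation error matters. In the constant-returns simulation design of Horowitz and Lee (2015), $|G^{(4)}|\le1/64$, and $b$ is numerically very small.

*Demand.* Perfect complements give $g=(1+x_2)/(1+x_1)$ when income is $1+x_2$. Assumptions 3 and 4 hold for SL.

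*Concavity.* The Cobb–Douglas function $g=[(1+x_1)(1+x_2)]^{1/2}$ satisfies Assumptions 3 and 4 for CV. The best concave bicubic spline has error of order $K^{-2}$, compared with $O(K^{-4})$ without concavity. Here $\Phi(x,0)=\sum_i\tau_i^2|\partial_i^4g|/12>0$. By Lemma 3 below, the error remains at least of order $K^{-2}$ if the Hessian is constrained only at the knots.

*Partly binding restrictions.* Let $\chi$ be smooth and convex, zero on $(-\infty,1/4]$, and strictly increasing thereafter. Subtract $\chi(x_1)$ in the first example (with $G^{(4)}=1$) or the second, or subtract $\chi(|x|^2)$ in the third. The resulting functions satisfy the conditions on $g$ in Theorem 5.2.

## 8. CONCLUSIONS

Whether a binding shape restriction helps depends on how it is imposed. Under the conditions given here, imposing it on the derivatives of a spline costs as many orders of approximation as the restriction has derivatives. Imposing it on function values costs nothing in rate and can improve the rate. Approximation conditions for restricted sieves therefore cannot in general be verified by citing unrestricted approximation rates.

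Several questions remain open. Our bounds do not cover global bases such as polynomials. We have not shown that the exponent in Theorem 6.1 is sharp when $\beta<r$, or removed the extra conditions for SL and CV in Theorem 5.2. Finally, Assumption 3 depends on the coordinates. For RS it fails if one axis is turned along the diagonal. For SL and CV, the direction that would have to be matched depends on the unknown $g$.

## 9. PROOFS OF THEOREMS

### 9.1 *Spline Approximation*

Let $N$ be the tensor-product cardinal B-spline of order $r$, so that $s\in V_K$ has the form $\sum_kc_kN(x/h-k)$. The B-splines that are non-zero on a cell $\Delta$ are a basis for the polynomial pieces on it. By scaling,

$$h^{|\alpha|}\sup_\Delta|\partial^\alpha s|\le C\max_k|c_k|\le C\Big(K^d\int_\Delta s^2\Big)^{1/2},\t\tag{9.1}$$

where the maximum is over those B-splines.

Choose a bounded function $\ell$ on $[0,1]^d$, of product form, with $\int\ell(y)N(y-k)\,dy=1\{k=0\}$. For smooth $u$, extended beyond $\mathcal X$, put

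$$Qu(x)=\sum_kN(x/h-k)\int\ell(y)\,u(hy+hk)\,dy.$$

This operator is local and reproduces splines. The following expansion is classical in form (Barrow and Smith 1978).

**Lemma 1:** Let $u$ be smooth and $r\ge m+2$. Then $\|Qu-u\|_\infty=O(h^r)$ and, uniformly on $\mathcal X$,

$$\partial_i^m(Qu-u)(x)=-h^{r-m}\,\partial_i^ru(x)\,\frac{B_{r-m}(\{x_i/h\})}{(r-m)!}+O(h^{r-m+1}).$$

All other derivatives of $Qu-u$ of order at most $m$ are $O(h^{r-m+1})$.

*Proof:* Replace $u$ by its Taylor polynomial of degree $r$ at $x$. By locality, this changes $\partial^\alpha(Qu-u)(x)$ by $O(h^{r+1-|\alpha|})$. The operator $Q$ reproduces every monomial of degree at most $r$ except the $x_i^r$.

The function $x_i^r-h^rB_r(\{x_i/h\})$ is a spline of order $r$, and $Q$ maps functions of $x_i$ with period $h$ to constants. Hence $Qx_i^r-x_i^r$ equals $-h^rB_r(\{x_i/h\})$ plus a constant of size $O(h^r)$. Now use $B_k'=kB_{k-1}$. Q.E.D.

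### 9.2 *Proof of Theorem 4.1*

Given a fixed interval $I$ and any $K-1$ knots, divide $I$ into $2K$ equal parts. At least $K$ parts have no knot in their interiors. Place a rescaled copy of a fixed non-negative smooth bump inside each of $K$ such parts, and call the sum $\theta$. Then

$$\int\theta=c,\qquad|\theta^{(j)}|\le C_jK^j,\qquad\theta=0\text{ near every knot}.\tag{9.2}$$

**Lemma 2:** Let $g$ be smooth and $r\ge2m$. Let $L$ be a linear differential operator of order $m$ with smooth coefficients on an open set $\mathcal S$. Suppose that $\partial_i^rg$ and the coefficient $a$ of $\partial_i^m$ are both non-zero at some point of $\mathcal S$. If $s\in\mathcal P_K^i$, $w=s-g$, and

$$Lw+\kappa w\,\partial_2w\le\delta\quad\text{on }\mathcal S$$

for a function $\delta\ge0$, then $\|w\|_2+\int_{\mathcal S}\delta\ge cK^{m-r}$.

*Proof:* We may assume $\|w\|_2\le1/K$, since otherwise the claim is immediate. Choose a closed box $\mathcal S'\subset\mathcal S$ on which $a$ and $\partial_i^rg$ do not vanish. Put

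$$\mu=\delta-Lw-\kappa\,\partial_2(w^2/2)\ge0.$$

Multiply by a fixed non-negative smooth function that equals 1 on $\mathcal S'$ and has compact support in $\mathcal S$, and integrate by parts. This gives

$$\int_{\mathcal S'}\mu\le C\Big(\|w\|_2+\int_{\mathcal S}\delta\Big).\tag{9.3}$$

Near $\mathcal S'$, $\partial_i^m$ equals $a^{-1}L$ plus terms of lower order in $x_i$. Repeated substitution gives

$$\partial_i^r=PL+R,$$

where $P$ and $R$ are differential operators with smooth coefficients whose orders in $x_i$ are at most $r-m$ and $m-1$, respectively.

Let $\Psi=\theta(x_i)\psi$ be supported in $\mathcal S'$, where $\theta$ satisfies (9.2) and $\psi$ is a fixed non-negative bump in the other coordinates. Then $\int s\,\partial_i^r\Psi=0$, whereas $|\int\Psi\,\partial_i^rg|\ge c$. With stars denoting formal adjoints,

$$\begin{aligned}c&\le\Big|\int w\,\partial_i^r\Psi\Big|\le\Big|\int(Lw)P^*\Psi\Big|+\Big|\int w\,R^*\Psi\Big|\\&\le CK^{r-m}\Big(\int_{\mathcal S'}(\delta+\mu)+K\|w\|_2^2\Big)+CK^{m-1}\|w\|_2.\end{aligned}$$

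In the last step the quadratic term was integrated by parts once. The claim follows from (9.3), $K\|w\|_2\le1$, and $m-1\le r-m$. Q.E.D.

*Proof of Theorem 4.1:* Part (i) follows from (4.1) and Lemma 2 with $\delta=(As)_+$. In case CV, the rank condition makes the coefficients of $L$ smooth.

For (ii), let $e=-x_1$ for RS, $e=-|x|^2$ for CV, and $e=\exp(-Mx_1)$ for SL, where $M=1+\max|\partial_2g|$. Direct calculation gives $A(g+te)\le-ct$ for $t>0$. The operator $A$ is Lipschitz on bounded subsets of $C^m$. By Lemma 1, $s_0=Q(g+te)$ has the stated properties when $t$ is a large multiple of $h^{r-m}$. The second spline is $Qg$. Q.E.D.

### 9.3 *Proof of Theorem 5.1*

The argument is of the two-scale type used in homogenization (Allaire 1992). The first step identifies the constraints that survive in the limit.

**Lemma 3:** Let Assumptions 2 and 4 hold, and fix $y\in[0,1)^d$. Let $s_K\in V_K$ satisfy $As_K\le0$ at the points $x^j=h(j+y)\in\mathcal X$, $j\in\mathbb Z^d$. If $K^{r-m}(s_K-g)$ converges weakly in $L_2$ to $b_\infty$ along a subsequence, then $Lb_\infty+\Phi(\cdot,y)\le0$ as a distribution on the interior of $\mathcal X$.

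*Proof:* Put $z_K=K^{r-m}(s_K-Qg)=\sum_kc_kN(x/h-k)$. It has the same weak limit, and $h^d\sum_kc_k^2\le C$ by (9.1).

For $|\alpha|\le m$, $\partial^\alpha N$ is the backward difference of order $\alpha$ of a tensor-product B-spline of lower orders, whose integer translates sum to 1. For smooth $\psi$ with compact support in the interior of $\mathcal X$, summation by parts therefore gives

$$h^{-|\alpha|}\sum_j\psi(x^j)\,\partial^\alpha N(j+y-k)=(-\partial)^\alpha\psi(hk)+O(h).$$

Multiply by $h^dc_k$ and sum over $k$. The right side becomes $\int z_K(-\partial)^\alpha\psi+O(h)$. Applying this to each term of $L$ yields

$$h^d\sum_j\psi(x^j)\,Lz_K(x^j)\to\int b_\infty L^*\psi.\tag{9.4}$$

Let $w=s_K-g$. By (4.1) and Lemma 1, at each $x^j$,

$$Lz_K+\Phi(x^j,y)\le Ch+\kappa K^{r-m}|w\,\partial_2w|.$$

By (9.1) and Lemma 1, the root mean squares of $w$ and $\partial_2w$ over these points are $O(h^{r-m})$ and $O(h^{r-m-1})$. So the last term has average $O(h^{r-m-1})=o(1)$. Multiply by $h^d\psi(x^j)$ with $\psi\ge0$, sum, and use (9.4). Q.E.D.

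*Proof of Theorem 5.1:*

*Step 1: Construction of $b$.* There are smooth coordinates $(t,\zeta)$ near $\mathcal X$ and a smooth function $\Lambda>0$ such that

$$Lw=\Lambda^{-1}\partial_t^m(\Lambda w),$$

and each curve of constant $\zeta$ meets $\mathcal X$ in an interval.

- For RS, take $t=x_1$, $\zeta_i=x_i-x_1$, and $\Lambda=1$.
- For CV, take polar coordinates about $x^0$ and $\Lambda=1$.
- For SL, extend $g$ to a smooth positive function that is constant outside a compact set. Take $t=x_1$, let $\zeta$ label the integral curves of $(1,g)$, and put $\Lambda=\exp\int_0^t\partial_2g$ along each curve. Both original coordinates increase along a curve, so it meets $\mathcal X$ in an interval.

Extend $\phi$ continuously to a box in these coordinates. Integrate from one face of the box to obtain $f$ with $\partial_t^mf=-\Lambda\phi$. Let $\varpi$ be the density of $X$ in the new coordinates divided by $\Lambda^2$. On each interval, let $\pi(\cdot,\zeta)$ be the $\varpi$-weighted least squares fit to $f$ by a polynomial in $t$ of degree $m-1$. Solutions of (5.1) differ by $\Lambda^{-1}$ times such polynomials, so

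$$b=(f-\pi)/\Lambda.$$

It vanishes if and only if $\phi\equiv0$, which is equivalent to failure of Assumption 3.

*Step 2: If $b'\in L_2$ and $Lb'\le-\phi$, then*

$$E\{b(X)[b'(X)-b(X)]\}\ge0.\tag{9.5}$$

On almost every interval, $\Lambda b$ and $v=\Lambda(b'-b)$ are both non-increasing if $m=1$, and both concave if $m=2$. The function $\Lambda b$ is $\varpi$-orthogonal to polynomials of degree $m-1$. Unless it vanishes, its sign pattern is therefore $(+,-)$ or $(-,+,-)$, respectively.

Subtract from $v$ the polynomial of degree $m-1$ that agrees with it at $m$ zeros separating these signs. The remainder has weakly the same sign as $\Lambda b$. Hence $\int\Lambda b\,v\,\varpi\,dt\ge0$, and integration over $\zeta$ gives (9.5).

*Step 3: Feasible splines approach $b$.* Fix $\varepsilon>0$. In Step 1, construct $f$ from a smooth function between $\phi+\varepsilon$ and $\phi+2\varepsilon$ in place of $\phi$. Set the original $\pi$ to zero on the intervals where its coefficients exceed a large bound, and then approximate the coefficients in $L_2(d\zeta)$ by smooth functions. This gives a smooth $b_\varepsilon$ with

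$$\|b_\varepsilon-b\|\le C\varepsilon,\qquad Lb_\varepsilon\le-\phi-\varepsilon.$$

For small $w$, $A(g+w)=Lw+O(\|w\|_{C^m}^2)$ uniformly on $\mathcal X$. In case CV this holds because the largest eigenvalue is simple. By Lemma 1, the spline $s=Q(g+h^{r-m}b_\varepsilon)$ satisfies

$$K^{r-m}As(x)=\Phi(x,\{x/h\})+Lb_\varepsilon(x)+o(1)<0$$

for large $K$. Moreover, $K^{r-m}(s-g)\to b_\varepsilon$ uniformly.

*Step 4: Convergence.* Let $s_K$ be any feasible splines for which $b_K=K^{r-m}(s_K-g)$ satisfies $\limsup\|b_K\|\le\|b\|$. If $b_\infty$ is a weak limit point, Lemma 3 shows that $-Lb_\infty$ is a measure that dominates $\Phi(\cdot,y)$ for every $y$. Taking a countable dense set of $y$ gives $Lb_\infty\le-\phi$. By (9.5),

$$\limsup\|b_K-b\|^2=\limsup\big(\|b_K\|^2-\|b\|^2-2E[b(b_K-b)]\big)\le0.\tag{9.6}$$

Now $K^{r-m}\|\tilde g-g\|\to^p0$ by (3.2). Comparing $\hat g$ with the splines of Step 3 and using (3.1) gives $K^{r-m}\|\hat g-g\|\le\|b\|+o_p(1)$. Every subsequence has a further subsequence on which the $o_p(1)$ term converges almost surely, and (9.6) applies there. Q.E.D.

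*Proof of Corollary 5.1:* A band centered at $\hat g$ can cover $g$ only if its maximum width is at least $\|\hat g-g\|$. This proves (i). For (ii),

$$T_n=n\|\hat g-\tilde g\|_n^2=nK^{2(m-r)}[\|b\|^2+o_p(1)],$$

so $T_n/K^d\to^p\infty$. Q.E.D.

### 9.4 *Proof of Theorem 5.2*

Theorem 4.1 covers $K\le n^{1/(2(r-m)+d)}$, so let $K$ be larger. Condition on regressors for which the ratios in (3.1) lie in $[1/2,2]$. Each Gaussian bound below fails with probability $o(1/n)$, uniformly in $K$. Thus, with probability tending to 1, all hold simultaneously. Let $s_0$ be as in Theorem 4.1, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product.

*Step 1: The estimator fits noise where the restriction is slack.* Let $J\le K$ exceed a fixed positive power of $n$, and put $v_J=(J^d/n)^{1/2}$. Choose a cube on which $Ag\le-c$. It contains $\asymp J^d$ disjointly supported B-splines $z_k\in V_K$ with knot spacing $\lfloor K/J\rfloor h$.

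The variables $\langle U,z_k\rangle_n$ are independent centered normals with variances of order $J^{-d}/n$. Hence $\sum_k|\langle U,z_k\rangle_n|\ge c_1v_J$. Put

$$a=c_2\min(v_J,J^{-m}),\qquad s_1=s_0+a\sum_k\operatorname{sgn}\langle U,z_k\rangle_n\,z_k.$$

For a sufficiently small $c_2\le c_1/4$, $s_1$ is feasible. Optimality of $\hat g$ gives $2\langle U,\hat g-s_1\rangle_n\ge-\|s_1-g\|_n^2$. Consequently, if $C_0K^{m-r}\le a$,

$$\langle U,\hat g-s_0\rangle_n\ge c_1av_J-2a^2\ge c_1av_J/2.\tag{9.7}$$

*Step 2: $K^{-m}\ge\rho_n/C_1$, for any fixed $C_1\ge1$.* Take $J=K$, so that $a\ge c_2\rho_n/C_1$. A chi-square bound gives $\langle U,s\rangle_n\le Cv_K\|s\|$ for all $s\in V_K$. Thus (9.7) implies $\|\hat g-s_0\|\ge c_3a$, where we may take $c_3\le1$.

If $C_0K^{m-r}\le c_3a/2$, it follows that $\|\hat g-g\|\ge c_3a/2$. Otherwise Theorem 4.1 gives $\|\hat g-g\|\ge ca$. This completes case SL.

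*Step 3: Case RS with $K>1/\rho_n$.* Let $N_k$ be $\asymp K^{d-1}$ disjointly supported B-splines in $(x_2,\dots,x_d)$ with knot spacing $h$. For a small fixed $\varepsilon$ and any signs $\epsilon_k$, the spline

$$z(x)=-(Kx_1-K+1)_+^{r-1}\Big[1+\varepsilon\sum_k\epsilon_kN_k\Big]$$

satisfies $\sum_i\partial_iz\le0$ and $\|z\|\le CK^{-1/2}$. So $\hat g+tz$ is feasible for all $t>0$, which implies

$$\langle U,z\rangle_n\le\langle\hat g-g,z\rangle_n.$$

Choose the signs to maximize the left side. The terms in $N_k$ contribute at least $cK^{d/2-1}n^{-1/2}$. The remaining term has standard deviation $O[(Kn)^{-1/2}]$ and is negligible. Therefore

$$\|\hat g-g\|_n\ge c(K^{d-1}/n)^{1/2}\ge c\rho_n,$$

where the last step uses $(r-1)(d-1)\ge d$. Comparison with $Qg$ gives $\|\hat g-g\|_n\le2\|\hat g-g\|+CK^{-r}$, and $K^{-r}=o(\rho_n)$.

*Step 4: Case CV with $K^{-2}<\rho_n/C_1$.* Take $J=n^{1/(4+d)}$, so that $v_J=J^{-2}\ge\rho_n$. For large $C_1$, (9.7) gives

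$$\langle U,\hat g-s_0\rangle_n\ge c_1c_2v_J^2/2.$$

Let $\mathcal F$ be the set of concave $s\in V_K$ with $\|s-s_0\|\le\varepsilon v_J$, where $\varepsilon\le1$. By (9.1), its members satisfy $\int|s-s_0|^3\le Cn^{1/2}v_J^3\to0$. So $\mathcal F$ is bounded in $L_3$.

An $L_3$-bounded set of concave functions on a cube can be covered by $\exp(C\eta^{-d/2})$ balls of radius $\eta$ in $L_2$ (Gao and Wellner 2017). Since $d\le3$, Dudley's entropy bound and Gaussian concentration give

$$\sup_{s\in\mathcal F}\langle U,s-s_0\rangle_n\le Cn^{-1/2}\big[(\varepsilon v_J)^{1-d/4}+v_J\log n\big]=[C\varepsilon^{1-d/4}+o(1)]\,v_J^2.$$

Hence $\hat g\notin\mathcal F$ for a small $\varepsilon$ that does not depend on $C_1$. Finally, choose $C_1$ so large that $\|s_0-g\|\le C_0K^{-2}\le\varepsilon v_J/2$. Then $\|\hat g-g\|\ge\varepsilon\rho_n/2$. Q.E.D.

### 9.5 *Proof of Theorem 5.3*

The function $g$ satisfies the difference form of the restriction. This is clear for RS and CV. For SL, the function $\gamma(t)=g(t,a+qt)-q$ satisfies

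$$\gamma'=Ag-\gamma\,\partial_2g,\tag{9.8}$$

so the inequality $\gamma\le0$ persists as $t$ increases. With $w=\check g-g$, it follows that

$$\|w\|_2^2\le2\int(\tilde g-g)w+1/n.\tag{9.9}$$

This and (3.2) prove (i).

For (ii), let $\xi$ be the least squares spline fit to the errors $U_j$. By (3.1) and Lemma 1, $\|\tilde g-g-\xi\|_2=O_p(K^{-r})$. It remains to bound $\int\xi w$.

Put $\nu=C(K^{d-1}\log n/n)^{1/2}$ for a large $C$. With probability tending to 1, simultaneously for all line segments $I\subset\mathcal X$,

$$\|\xi\|_\infty\le K^{1/2}\nu=o(1),\qquad\Big|\int_I\xi\Big|\le\nu|I|^{1/2}.\tag{9.10}$$

To see this, note that (9.1) gives $s(x)^2\le CK^d\|s\|^2$ and $(\int_Is)^2\le C|I|K^{d-1}\|s\|^2$ on $V_K$. Thus $\xi(x)$ and $\int_I\xi$ are conditionally normal with variances at most $CK^d/n$ and $C|I|K^{d-1}/n$. Apply a union bound over points and endpoints in an $n^{-2}$-net, and extend using $\|\nabla\xi\|_\infty\le CK\|\xi\|_\infty$. For segments shorter than $1/K$, the second bound follows from the first.

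Let $M(I)$ be the maximum of $|\int_{I'}\xi|$ over subsegments $I'\subset I$. We construct segments $I_\omega$, levels $\lambda_\omega\ge0$, and a measure $d\omega$ such that

$$\Big|\int\xi w\Big|\le C\int M(I_\omega)\,d\omega,\qquad\int\lambda_\omega|I_\omega|\,d\omega\le C\|w\|_2^2,\tag{9.11}$$

and such that $\{\lambda_\omega\le t\}$ has measure at most $Ct$ for every $t>0$.

In cases RS and CV, $w$ is non-increasing or concave along each line in the direction $\tau$. The sets $\{w>\lambda\}$ and $\{w<-\lambda\}$ each meet the line in at most two segments. Index these segments by the line and by $\lambda>0$. Then (9.11) follows from the layer-cake formula. In case CV, the polar Jacobian is bounded and monotone along each line, so it affects only the constants.

In case SL we use lines whose slope equals the level, as in the kinetic formulation of conservation laws (Lions, Perthame, and Tadmor 1994). Write

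$$w=\int\big(1\{g\le q<\check g\}-1\{\check g\le q<g\}\big)\,dq.$$

Integrating $|q-g|$ times the absolute value of this integrand gives $w^2/2$.

Let $\omega=(a,q)$ index the lines $x_2=a+qx_1$ that meet $\mathcal X$, with $d\omega=(1+q^2)^{-1/2}\,da\,dq$. By (9.8) and $Ag=0$, $g-q$ has constant sign on each line, and its absolute value varies by at most a fixed factor. Let $\lambda_\omega$ be the minimum of $|g-q|$ on the line. The set $\{\check g>q\}$ is an initial segment of the line. So the integrand is plus or minus the indicator of a segment $I_\omega$, and (9.11) follows from Fubini's theorem. If $\lambda_\omega\le t$, then $|q-g|\le Ct$ where the line enters $\mathcal X$. Parametrizing lines by entry point and slope shows that these lines have measure at most $Ct$.

Now fix a small $\varepsilon>0$. By (9.10), for large $n$,

$$M(I_\omega)\le\begin{cases}C\nu,&\lambda_\omega\le\nu,\\\varepsilon\lambda_\omega|I_\omega|+\nu^2/(\varepsilon\lambda_\omega),&\nu<\lambda_\omega\le1,\\\varepsilon\lambda_\omega|I_\omega|,&\lambda_\omega>1.\end{cases}$$

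Integration gives $|\int\xi w|\le\|w\|_2^2/4+C\nu^2\log n$. Substitution in (9.9) proves (ii). Q.E.D.

### 9.6 *Proofs of Theorems 6.1 and 6.2*

*Proof of Theorem 6.1:* Put

$$H=K^{-(r-m)/r},\qquad\eta=H^\beta,\qquad p=\eta\sin[(x_2-x_1)/H].$$

Let $g_0$ equal $x_1$ for RS, $1$ for SL, and $-(x_2-x_1)^2$ for CV. For large $K$, the function

$$g=g_0+p-2\kappa(\eta^2/H)x_1$$

satisfies $Ag\le0$ and has bounded Hölder norm. Its last term is $o(\eta)$, because $\beta>1$.

Let $s\in\mathcal P_K^1$ satisfy $As\le0$. Put $z=s-g_0\in\mathcal P_K^1$, $w=z-p$, and $\varepsilon=\|w\|_2$. It suffices to show that $\varepsilon\ge c\eta$, so assume $\varepsilon\le\eta$. With $D=\sum_i\partial_i$, we have $Dp=0$, and each of the three restrictions implies

$$\mu=-D^mw-\kappa\,\partial_2(z^2/2)\ge0.$$

As in (9.3), the integral of $\mu$ over $[1/6,5/6]^d$ is at most $C(\varepsilon+\eta^2)$.

Use coordinates $t=x_1$ and $\zeta_i=x_i-x_1$ for $i\ge2$, and let $T=\sum_{i\ge2}\partial/\partial\zeta_i$. Then $D=\partial_t$ and $\partial_1=\partial_t-T$. Take $\theta$ as in (9.2) on $I=[1/3,2/3]$. Put $\psi=\psi_0(\zeta)\sin^{(r)}(\zeta_2/H)$, where $\psi_0$ is a fixed non-negative bump on $[-1/6,1/6]^{d-1}$. Then $\int z\,\partial_1^r(\theta\psi)=0$ and $|\int\theta\psi\,\partial_1^rp|\ge c\eta H^{-r}$. Hence

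$$c\eta H^{-r}\le\sum_{j=0}^r\binom rj\Big|\int_I\theta^{(j)}E_j\,dt\Big|,\qquad E_j(t)=\int w\,T^{r-j}\psi\,d\zeta.\tag{9.12}$$

The $L_1(I)$ norm of $E_j$ is at most $CH^{j-r}\varepsilon$. The bound on $\mu$, with one integration by parts in the quadratic term, shows that the norm of $E_j^{(m)}$ is at most $CH^{j-r}(\varepsilon+\eta^2/H)$. When $m=2$, the same bound holds for $E_j'$ by interpolation on the fixed interval $I$.

Integrate the $j$th term of (9.12) by parts $\min(j,m)$ times. It is then at most

$$CK^{(j-m)_+}H^{j-r}(\varepsilon+\eta^2/H).$$

Our choice of $H$ gives $K^{(j-m)_+}H^j\le1$ for $0\le j\le r$. Therefore $c\eta\le\varepsilon+\eta^2/H$, and the result follows. Q.E.D.

*Proof of Theorem 6.2:* Shrink $\mathcal S$ to a small ball about the given point. Let $L$ be the linearization of $F$ at $g$, and put $w=s-g$. Then $Lw\le C|J^mw|^2$ on $\mathcal S$. Where $|J^mw|$ is below a small fixed threshold, this follows from Taylor's theorem and the restriction. Elsewhere it follows from $|Lw|\le C|J^mw|$.

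Apply Lemma 2 with $\kappa=0$. Bound the derivatives of $s-Qg$ by (9.1) and those of $Qg-g$ by Lemma 1. This gives

$$cK^{m-r}\le\|w\|_2+K^{2m}\|w\|_2^2+K^{2(m-r)}.$$

If $\|w\|_2\le K^{-2m}$, the result follows for large $K$. Otherwise $\|w\|_2>K^{-2m}\ge K^{m-r}$, because $r\ge3m$. Q.E.D.
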